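\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\title{A Short Proof of the Selective-Door Criterion for Partial Regression Coefficients in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selective-door criterion of Shimokawa (2025) determines when a partial regression coefficient in a linear structural equation model equals a controlled total effect.
This paper gives a short, self-contained proof of that result.
First, by deleting the edges that leave the explanatory variables, we write the bias as an inner product of two vectors.
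The criterion forces their supports to be disjoint, which proves sufficiency.
Second, we obtain the formula for post-treatment bias and the generic necessity of the criterion from the same identity, the latter by means of a geometric series.
The proofs cover all acyclic directed mixed graphs and add no assumption to the original ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a partial regression coefficient measures a causal effect depends on the other variables in the regression.
For linear structural equation models (SEMs), the d-separation, single-door, and back-door criteria give conditions under which the coefficient equals zero, the direct effect, and the total effect \citep{Spirtes1998,Pearl1998}.
\citet{Shimokawa2025} brought these cases under one condition, the selective-door criterion.
When it holds, the coefficient equals the effect carried by the directed paths that avoid the covariates.
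When it fails, the two quantities differ at almost every parameter point.
Our aim is to simplify the proof of this characterization.

The method can be seen in an example from that paper.
Take uncorrelated errors of unit variance, and let
\[
X=u_X,\qquad M_1=X+u_1,\qquad M_2=M_1+u_2,\qquad Y=M_1+M_2+u_Y .
\]
To regress $Y$ on $X$ and $M_2$, erase these two variables from every right-hand side and solve the equations again.
In place of $X$, $M_2$, and $Y$ we obtain
\[
W_X=u_X=X,\qquad W_2=u_1+u_2=M_2-X,\qquad W_Y=u_1+u_Y=Y-X-M_2 .
\]
The regression of $W_Y$ on $W_X$ and $W_2$ has slopes $0$ and $1/2$.
Substituting back gives $Y=X+M_2+\frac12(M_2-X)+\epsilon$, with $\epsilon$ uncorrelated with $X$ and $M_2$.
The coefficient of $X$ is thus $1/2$, although the effect along $X\to M_1\to Y$ is $1$.
Two things produce the bias: $X$ occurs in the expression $W_2=M_2-X$, and $M_2$ remains connected to $Y$ after the erasure.

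We show that this calculation works in every graph.
First, it expresses the bias as an inner product, and sufficiency then follows from one lemma on connectivity.
This replaces the three lemmas on path configurations and the induction in the original proof.
Second, the inner product can be expanded in a geometric series along an explicit line in the parameter space.
This replaces the analysis of determinants and minors in the original proof of necessity.

The closest earlier work is \citet{Shimokawa2025}, to which all three theorems below are due and which contains the only proofs of them that we know.
The plan of subtracting causal effects before regressing also comes from that paper.
Our tools have a longer history.
Cutting outgoing edges underlies single-world intervention graphs \citep{RichardsonRobins2013} and auxiliary variables \citep{Chen2016}, and our lemma on connectivity adapts the pruning test for d-separation in \citet{Darwiche2009}.
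We prove everything that we need about these constructions.

Section~\ref{sec:prelim} fixes the model and the criterion.
Section~\ref{sec:main} states the theorems together with the two lemmas behind them.
Section~\ref{sec:disc} compares the argument with earlier ones, and Section~\ref{sec:conc} summarizes it.
The Appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model Setup}
Let $V=\{1,\dots,N\}$, and let the random vector $X=(X_1,\dots,X_N)^\top$ satisfy
\begin{equation}\label{eq:sem}
X=AX+u,\qquad A=(a_{vw}).
\end{equation}
The errors may have any means and any distribution, subject to the following assumption, which is in force throughout.

\begin{assumption}\label{ass}
The matrix $\Sigma=\Var(u)$ is positive definite, and $A$ is strictly lower triangular.
\end{assumption}

Sets used as subscripts select subvectors and submatrices.

\subsection{Graph Terminology and Notation}
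The \emph{causal path diagram} $G$ has vertex set $V$, a directed edge $w\to v$ whenever $a_{vw}\ne0$, and a bidirected edge $v\leftrightarrow w$ whenever $v\ne w$ and $\Sigma_{vw}\ne0$.
We say that $w\to v$ \emph{leaves} $w$; a bidirected edge leaves neither of its ends.
A path consists of distinct vertices and a choice of edge between each consecutive pair.
It is \emph{directed} if all its edges are directed from its first vertex toward its last.
In that case its \emph{weight} is the product of the coefficients $a_{vw}$ on its edges, and the path of length zero has weight $1$.
Since $G$ has no directed cycle, directed paths joined end to start form a directed path.
Ancestors and descendants are defined by directed paths of positive length.

An interior vertex of a path is a \emph{collider} if both adjacent edges of the path have an arrowhead at it.
A path from $k$ to $i$ is a \emph{back-door path} if its first edge has an arrowhead at $k$.

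\subsection{The Selective-Door Criterion}

\begin{defi}[Blocking]
A set that contains neither end of a path \emph{opens} the path if it contains no non-collider of the path and, for each collider, contains that collider or one of its descendants.
Otherwise it \emph{blocks} the path.
\end{defi}

Fix an outcome $i$, a treatment $j\ne i$, and covariates $Z\subset V\setminus\{i,j\}$.
Write $S=Z\cup\{j\}$.

\begin{defi}[Selective-door criterion; \citealp{Shimokawa2025}]
The set $Z$ satisfies the \emph{selective-door criterion} relative to $(j,i)$ if
\begin{enumerate}
\item[(i)] whenever $k\in Z$ and $Z\setminus\{k\}$ opens a directed path from $j$ to $k$, the set $S\setminus\{k\}$ blocks all back-door paths from $k$ to $i$; and
\item[(ii)] the set $Z$ blocks all back-door paths from $j$ to $i$.
\end{enumerate}
\end{defi}

Put
\begin{align*}
S_1&=\{k\in S\mid S\setminus\{k\}\text{ opens a back-door path from $k$ to $i$}\},\qquad S_2=S\setminus S_1,\\
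F&=\{j\}\cup\{k\in Z\mid\text{some directed path from $j$ to $k$ has no interior vertex in $S$}\}.
\end{align*}
Condition (i) says that $F\setminus\{j\}\subset S_2$, and condition (ii) says that $j\in S_2$.
The criterion is therefore the statement
\begin{equation}\label{eq:crit}
F\cap S_1=\emptyset .
\end{equation}

\subsection{Controlled Total Effect}

\begin{defi}[Controlled total effect]
For distinct vertices $v,w$ and a set $U\subset V\setminus\{v,w\}$, the effect $\tau_{vw\mid do(U)}$ is the sum of the weights of the directed paths from $w$ to $v$ that avoid $U$.
\end{defi}

This is the total effect of $X_w$ on $X_v$ after the edges with an arrowhead in $U$ have been removed.

\section{Causation and Regression}\label{sec:main}

\subsection{Problem Formulation}
The population regression of $X_i$ on $X_S$ and a constant has the slope vector
\[
\beta=\Var(X_S)^{-1}\Cov(X_S,X_i).
\]
The inverse exists because $X=(I-A)^{-1}u$ has a positive definite covariance matrix.
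Define the vectors of effects and biases by
\[
\tau_k=\tau_{ik\mid do(S\setminus\{k\})}\quad(k\in S),\qquad \gamma=\beta-\tau .
\]
The coefficient of interest is $\beta_{ij\mid Z}=\beta_j$, and the question is when $\gamma_j=0$.

\subsection{Main Result}

\begin{thm}[{\citealp[Theorem~3.1]{Shimokawa2025}}]\label{thm:main}
If $Z$ satisfies the selective-door criterion relative to $(j,i)$, then $\beta_{ij\mid Z}=\tau_{ij\mid do(Z)}$.
\end{thm}

To carry out the erasure of Section~\ref{sec:intro} in general, let $A_0$ be $A$ with the columns indexed by $S$ set to zero, and put
\[
L=(I-A_0)^{-1}=\sum_{n=0}^{N-1}A_0^n,\qquad W=Lu,\qquad T=L(A-A_0).
\]
Multiplying out the matrices shows that
\begin{itemize}
\item $L_{vw}$ is the total weight of the directed paths from $w$ to $v$, including those of length zero, in which no edge leaves a vertex of $S$;
\item for $s\in S$, $T_{vs}$ is the total weight of the directed paths of positive length from $s$ to $v$ with no interior vertex in $S$, and the other columns of $T$ are zero.
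\end{itemize}
Finally, since $\Var(W)=L\Sigma L^\top$ is positive definite, we may define
\[
R=I-T_{SS},\qquad b=\Var(W_S)^{-1}\Cov(W_S,W_i).
\]
Let $r$ be the column of $R$ indexed by $j$.
By the description of $T$, the vector $r$ vanishes outside $F$.

\begin{lem}[Bias identity]\label{lem:bias}
We have $\gamma=R^\top b$. In particular, $\gamma_j=r^\top b$.
\end{lem}

The second lemma locates the zeros of $b$.
Let $H$ be the graph obtained from $G$ by restricting to $S\cup\{i\}$ and its ancestors, and then deleting every edge that leaves a vertex of $S$.

\begin{lem}[Connectivity]\label{lem:conn}
A vertex $k\in S$ belongs to $S_1$ if and only if $H$ contains a path between $k$ and $i$.
\end{lem}

The path in this lemma is arbitrary, with no condition on its colliders.
Variables $W_v$ in different connected components of $H$ are uncorrelated, and so $b$ vanishes outside $S_1$.
Under \eqref{eq:crit}, every term of $r^\top b$ is then zero.

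\subsection{Post-Treatment Bias}
The same two lemmas give the bias when only condition (ii) is assumed.

\begin{thm}[{\citealp[Theorem~3.6]{Shimokawa2025}}]\label{thm:ptb}
If $Z$ blocks all back-door paths from $j$ to $i$, then
\[
\gamma_j=-\sum_{p\in S_1}\gamma_p\,\tau_{pj\mid do(S_2\setminus\{j\})}.
\]
\end{thm}

\subsection{Necessity for Almost All Parameter Points}
Fix $G$, and let $\Theta_G$ be the set of pairs $(A,\Sigma)$ that satisfy Assumption~\ref{ass} and have diagram $G$.
It is an open subset of the Euclidean space with one coordinate for each edge and one for each error variance.
We use Lebesgue measure on this space, so that the following statement has content for every graph, however sparse.

\begin{thm}[{\citealp[Theorem~3.7]{Shimokawa2025}}]\label{thm:nec}
For almost every $(A,\Sigma)\in\Theta_G$, the equality $\beta_{ij\mid Z}=\tau_{ij\mid do(Z)}$ holds if and only if $Z$ satisfies the selective-door criterion relative to $(j,i)$.
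\end{thm}

Here one must show that the terms of $r^\top b$ cannot cancel identically.
We add $t$ to the error variance of each explanatory variable and expand in powers of $1/t$.
For a suitable choice of signs on the edges, all contributions to a given power have the same sign.

\section{Discussion}\label{sec:disc}

\subsection{Relationship to the Original Proof}
Our $W_i$ is the modified outcome of \citet{Shimokawa2025}, and the relation $X_i=\tau^\top X_S+W_i$ used below is the ancestral expansion of that paper.
The proofs differ in their treatment of the explanatory variables.
The original proof subtracts the effects of $S_2$ from the variables in $S_1$, and the effects of $S_1$ from those in $S_2$.
Three lemmas exclude the path configurations that could correlate the resulting variables.
An induction over $S_2$ then transfers orthogonality back to the original variables.

We subtract the effects of all of $S$ from every variable.
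This operation does not refer to the partition, and it corresponds to a single graph $H$.
The partition is recovered from the components of $H$, which yields all the required zero correlations at once.
The return to the original variables is a multiplication by $R^\top$.

For necessity, the original proof studies each $\gamma_p$ with $p\in S_1$ through Cramer's rule, a cofactor expansion, and minors attached to a back-door path.
Our expansion applies directly to $\gamma_j$.
It handles violations of (i) and (ii) together, and it also excludes cancellation among the summands in Theorem~\ref{thm:ptb}.

\subsection{Relationship to Other Methods for Graphical Models}
The vector $W$ is the linear version of the node splitting of \citet{RichardsonRobins2013}, with the fixed values equal to zero.
Related operations on linear models are the auxiliary variables of \citet{Chen2016} and the splitting of conditioned nodes by \citet{Pena2020}.
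\citet{WermuthCox2008} use matrix methods to compute the distortion of least squares coefficients under indirect confounding.
\citet{Zhao2024} develops a matrix algebra of walks, and applies it to marginalization and to adjustment for controlled direct effects.

For directed acyclic graphs, \citet[Chapter~4]{Darwiche2009} tests d-separation by removing non-ancestors and the edges that leave the conditioning set.
Lemma~\ref{lem:conn} is a version for back-door paths in mixed graphs, and its proof uses the usual rerouting of a path at a collider; compare \citet{Richardson2003}.
The expansion of an inverse matrix into walks is familiar from \citet{Malioutov2006}.
One-parameter families of matrices were used to exclude accidental independences in undirected Gaussian models by \citet{LnenickaMatus2007} and \citet{Amini2019}.

\section{Conclusion}\label{sec:conc}
The bias of a partial regression coefficient is the inner product $r^\top b$.
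The first vector is supported on the treatment and the covariates that it reaches first along directed paths.
The second is supported on the explanatory variables connected to the outcome in $H$.
The selective-door criterion says that these two sets are disjoint.
If they are, the bias is zero, and if they are not, it is nonzero almost everywhere.
Beyond elementary matrix algebra and power series, the proofs use only the fact that the zero set of a nonzero real polynomial has Lebesgue measure zero.

\section{Appendix}

\subsection{Proof of Sufficiency}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Write \eqref{eq:sem} as $(I-A_0)X=(A-A_0)X+u$ and multiply by $L$ to get $X=TX+W$.
Since $T_{is}=\tau_s$ for $s\in S$, the rows indexed by $i$ and by $S$ read
\[
X_i=\tau^\top X_S+W_i,\qquad W_S=RX_S .
\]
The matrix $R$ is triangular with unit diagonal, hence invertible. Therefore
\[
\gamma=\Var(X_S)^{-1}\Cov(X_S,W_i)=R^\top\Var(W_S)^{-1}\Cov(W_S,W_i)=R^\top b.\qedhere
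\]
\end{proof}

From each vertex $v$ of $H$, follow a directed path of $G$ until it first meets $S\cup\{i\}$.
Call this path $Q_v$ and its last vertex $f(v)$.
Then $Q_v$ lies in $H$, and $f(v)=v$ for $v\in S\cup\{i\}$.

\begin{proof}[Proof of Lemma~\ref{lem:conn}]
Let $P$ be a back-door path from $k$ to $i$ opened by $S\setminus\{k\}$.
No edge of $P$ leaves a vertex of $S$.
The ends and the colliders of $P$ are vertices of $H$.
Every other vertex of $P$ is an ancestor of one of these, as we see by following the arrows along $P$.
Thus $P$ lies in $H$.

Conversely, among the paths from $k$ to $i$ in $H$, let $P$ have the fewest colliders.
No edge of $H$ leaves a vertex of $S$, so $P$ is a back-door path and its interior vertices in $S$ are colliders.
To see that $S\setminus\{k\}$ opens $P$, it remains to show that $f(c)\notin\{k,i\}$ for each collider $c$.
Suppose that $f(c)$ is an end of $P$.
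Start at the other end, follow $P$ until it first meets $Q_c$, which happens at $c$ or earlier, and continue along $Q_c$.
The result is a path in $H$ between $k$ and $i$.
Its colliders are colliders of $P$ met strictly before $c$, which contradicts the choice of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the description of $L$, for each vertex $v$ of $H$ the variable $W_v$ is a linear combination of errors from the connected component of $v$ in $H$.
Errors from different components are uncorrelated, because $H$ retains all bidirected edges between its vertices.
By Lemma~\ref{lem:conn}, the component of $i$ contains $S_1$ and is disjoint from $S_2$.
Hence $\Var(W_S)$ is block diagonal with respect to $S_1$ and $S_2$, and $\Cov(W_{S_2},W_i)=0$.
It follows, whether or not the criterion holds, that
\begin{equation}\label{eq:supp}
b_k=0\qquad\text{for all }k\in S_2 .
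\end{equation}
Since $r$ vanishes outside $F$, Lemma~\ref{lem:bias} gives $\gamma_j=\sum_{k\in F\cap S_1}r_kb_k$.
Under \eqref{eq:crit} this sum is empty.
\end{proof}

\subsection{Proofs of the Bias Formula and of Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:ptb}]
By hypothesis $j\in S_2$.
For $s\in S$, let $h_s$ be the total weight of the directed paths from $j$ to $s$ that avoid $S_2\setminus\{j\}$.
Then $h_j=1$, $h$ vanishes on $S_2\setminus\{j\}$, and $h_p=\tau_{pj\mid do(S_2\setminus\{j\})}$ for $p\in S_1$.
The claim is thus $h^\top\gamma=0$.
For $p\in S_1$, cutting each path counted by $h_p$ at its last vertex in $S$ before $p$ gives $h_p=\sum_{s\in S}T_{ps}h_s$.
So $Rh$ vanishes on $S_1$, while $b$ vanishes on $S_2$ by \eqref{eq:supp}.
By Lemma~\ref{lem:bias}, $h^\top\gamma=(Rh)^\top b=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
In view of Theorem~\ref{thm:main}, we may assume that some $k\in F\cap S_1$ exists, and we must show that $\gamma_j\ne0$ almost everywhere.
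Since $(I-A)^{-1}$ is polynomial in $A$, the function $\gamma_j\det\Var(X_S)$ is a polynomial on $\Theta_G$.
It is therefore enough to find one point of $\Theta_G$ at which $\gamma_j\ne0$.

Give the coefficient $-1$ to the edges that leave $j$, and $+1$ to all other directed edges.
Let $\Sigma_0$ have the entry $N$ on the diagonal, $1$ at each bidirected edge, and $0$ elsewhere.
Take $\Sigma=\Sigma_0+tD$, where $t\ge0$ and $D$ is the diagonal matrix with ones on $S$ and zeros elsewhere.
By diagonal dominance, these points lie in $\Theta_G$.

Every directed path of positive length from $j$ has weight $-1$.
Hence $r\ge0$ entrywise, and $r_k>0$ because $k\in F$.
Since $j\in S$, the matrices $A_0$, $L$, and $K=L\Sigma_0L^\top$ are also entrywise nonnegative.
From $A_0D=0$ we get $LD=D$, so $\Var(W)=K+tD$.
Put $M=K_{SS}$ and $m=K_{Si}$.
For all large $t$, Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:series}
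\gamma_j=r^\top(tI+M)^{-1}m=\sum_{n\ge0}(-1)^n\,t^{-n-1}\,r^\top M^nm ,
\end{equation}
where $r$, $M$, and $m$ do not depend on $t$.

If $v$ and $w$ are adjacent in $H$, then $K_{f(v)f(w)}>0$.
Indeed, this entry is a sum of nonnegative terms.
It includes the positive term $L_{f(v)v}(\Sigma_0)_{vw}L_{f(w)w}$ if the edge is $v\leftrightarrow w$, and the positive term $L_{f(v)v}(\Sigma_0)_{vv}L_{f(w)v}$ if the edge is $v\to w$; the case $w\to v$ is symmetric.
By Lemma~\ref{lem:conn}, $H$ contains a path from $k$ to $i$.
Apply $f$ to its vertices and stop at the first occurrence of $i$.
We obtain a sequence $k=s_0,s_1,\dots,s_n,i$ with $n\ge0$ and $s_0,\dots,s_n\in S$, not necessarily distinct, for which
\[
r^\top M^nm\ \ge\ r_k\,K_{s_0s_1}\cdots K_{s_{n-1}s_n}K_{s_ni}\ >\ 0 .
\]
Thus \eqref{eq:series} is a convergent power series in $1/t$ with a nonzero coefficient, and $\gamma_j\ne0$ for all sufficiently large $t$.
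\end{proof}

\end{document}
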